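# The Price of Competing with Best Responses in Non-Stationary Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $K$-armed dueling bandits with adversarial preferences, Saha and Gupta obtained $\tilde O(\sqrt{SKT})$ regret against every sequence of arms with $S$ constant pieces. We determine the cost of competing with *best responses* instead. This benchmark answers each lottery of the learner with the arm that does best against it on the rounds where it is played, and may revise its answers $S-1$ times. For a fixed preference matrix, $\tilde O(\sqrt{KT})$ regret is known to be achievable.

For arbitrary preferences, we show that the minimax regret is
$$\Theta\big(T\ln K/\ln(KT/S)\big)$$
for all large $K$ and all $T/S\le K^{\ln K}$. Thus a small constant average regret $\epsilon$ takes $K^{\Theta(1/\epsilon)}$ rounds, whereas $\mathrm{poly}(K,1/\epsilon)$ rounds suffice for scalar rewards. The lower bound holds even with full information, and a weaker form holds for populations of transitive users.

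If the von Neumann winner changes at most $S-1$ times and the preferences are otherwise arbitrary, a cutting-plane algorithm achieves $\tilde O(S^{1/3}K^{2/3}T^{2/3})$. This is optimal up to logarithms when $T\ge SK^5$ and $K$ is at least polylogarithmic in $T$.

## 1 Introduction

A dueling bandit learner repeatedly compares two of $K$ items and sees only which one wins [2]. Pairwise preferences can be cyclic, so there may be no best item. There is always a lottery over items that no item beats, called a von Neumann winner [3]. The quality of a lottery is therefore naturally measured by how badly its best response beats it [4].

Saha and Gupta [1] initiated the study of dynamic regret for dueling bandits. By letting two bandit algorithms spar, they matched the multi-armed bandit rates against fixed and switching arms. They also proposed the best response as a benchmark. Their switching bound does not cover it, because a best response moves whenever the learner moves. A learner that cycles through rock, paper and scissors has no regret against a fixed arm, although everything it plays is exploitable.

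**Q.1:** *Under adversarial preferences, how quickly can a learner make each lottery it plays unbeatable on the rounds where it is played?*

With scalar rewards the corresponding goal is low swap regret, which costs only a polynomial factor in $K$. With a fixed preference matrix, best responses cost nothing beyond logarithms [6]. We show that the combination of cycles and change is far more expensive. This raises a second question.

**Q.2:** *Do polynomial rates return if the winner changes rarely, even though the preferences change in every round?*

**Problem definition (informal).** In round $t$ the learner selects a lottery $x_t$, possibly at random, and draws its duel from it. The benchmark plays $\phi(x_t)$. The map $\phi$ from lotteries to arms is chosen in hindsight and may be replaced $S-1$ times. Constant maps give the switching benchmark of [1].

**Contributions.**

- Our main result is a lower bound of $\Omega(T\ln K/\ln(KT/S))$ for $T/S\le K^{\ln K}$ (Thm. 5.2). It rules out every guarantee of the form $\mathrm{poly}(K)\,T^{1-\alpha}$ with constant $\alpha>0$.
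- A bandit version of the harmonic forecaster of Fishelson and Mohri [16] matches this bound up to a constant (Thm. 3.1). Together these answer Q.1.
- For Q.2, we let a bandit player spar with a cutting-plane player and obtain $\tilde O(S^{1/3}K^{2/3}T^{2/3})$ (Thm. 4.1). All three exponents are optimal (Thm. 5.4).
- Polynomial rates remain impossible when every preference matrix is a mixture of rankings (Thm. 6.1).

| Preferences | Against switching arms [1] | Against best responses |
|---|---|---|
| Fixed matrix, $S=1$ | $\tilde\Theta(\sqrt{KT})$ | $\tilde\Theta(\sqrt{KT})$ [6] |
| Winner with $S$ pieces | $\tilde\Theta(\sqrt{SKT})$ | $\tilde\Theta(S^{1/3}K^{2/3}T^{2/3})$ (this paper) |
| Arbitrary | $\tilde\Theta(\sqrt{SKT})$ | $\Theta(T\ln K/\ln(KT/S))$ (this paper) |

The two new rates are tight in the ranges stated in Section 5.

### 1.1 Related Works

Sparring was introduced by Ailon et al. [7]. Work following [1] has adapted to an unknown number of changes of a Condorcet winner [8, 9], with benchmarks that do not react to the learner. Saha and Krishnamurthy [4] introduced best-response regret in a realizable contextual model. For a fixed matrix, last-iterate guarantees for zero-sum games [5, 6] bound this regret, and [6] gives the optimal dependence on $K$. Duality-gap bounds for time-varying games [10] need the matrices to vary little.

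For scalar rewards, regret against maps of the learner's strategy is swap regret [11] or full swap regret [14]. With full information, average swap regret $\epsilon$ is reached in $\tilde O(K/\epsilon^2)$ rounds [11], and also in $(\ln K/\epsilon)^{O(1/\epsilon)}$ rounds [12, 13].

The closest work concerns calibration [15]. Fishelson and Mohri [16] calibrate $d$-dimensional forecasts in $d^{O(1/\epsilon)}$ rounds using harmonic weights and the discrete Hilbert transform. Matching lower bounds appear in [17]. A calibrated forecast of the preference matrix yields low best-response regret, and the idea of Section 3 is due to [16]. Calibration lower bounds do not transfer in the other direction, since a learner need not forecast anything. For scalar rewards, acting is in fact much easier than forecasting. Our lower bound shows that this advantage disappears for general preferences.

That proof uses a tree of time scales, as do the lower bounds of [12, 13, 17]. Its test arms follow an idea of Althöfer [18], and one of its gadgets is inspired by bounded time-stamps [19].

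## 2 Problem Formulation

**Notations.** Write $[n]=\{1,\dots,n\}$ and let $\Delta_K$ be the set of lotteries over $[K]$. We identify arm $j$ with the unit vector $e_j$. For a matrix $A$, put $A(y,x)=y^\top Ax$, and let $\|A\|_\infty$ be its largest absolute entry. A tilde hides powers of $\ln KT$.

**Setting.** In round $t$ the adversary chooses $P_t\in[0,1]^{K\times K}$ with $P_t(a,b)+P_t(b,a)=1$. The matrix $A_t(a,b)=P_t(a,b)-\frac12$ is skew-symmetric. Without seeing $P_t$, the learner selects a distribution over pairs, possibly at random. Its *lottery* $x_t\in\Delta_K$ is the average of the two marginals of the selected distribution. A pair $(a_t,b_t)$ is drawn from that distribution, and the learner observes $o_t\sim\mathrm{Ber}(P_t(a_t,b_t))$.

Our upper bounds allow $P_t$ to depend on all earlier rounds. Our lower bounds use sequences fixed in advance.

**Measure of Non-Stationarity.** A *von Neumann winner* of a skew-symmetric matrix $A$ is a lottery $\pi$ with $A(j,\pi)\le0$ for all $j$. One always exists and can be found by linear programming. A sequence is *$S$-stable* if $[T]$ splits into at most $S$ intervals such that the matrices in each interval share a von Neumann winner. A Condorcet winner that changes at most $S-1$ times is a special case.

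**Objective (Best-Response Regret).** In [1], the regret against arm $j$ in round $t$ is $\frac12(P_t(j,a_t)+P_t(j,b_t)-1)$. Its mean over the draw of the pair is $A_t(j,x_t)$. For a set $J$ of rounds, define
$$\mathrm{br}(J)=\max_{\phi:\Delta_K\to[K]}\sum_{t\in J}A_t(\phi(x_t),x_t)=\sum_{x}\max_{j}\sum_{t\in J:\,x_t=x}A_t(j,x).$$
The *best-response regret* is
$$\mathrm{BR}_T(S)=\max\sum_i\mathrm{br}(J_i),$$
where the maximum is over partitions of $[T]$ into at most $S$ intervals $J_i$, and $1\le S\le T$. For a fixed matrix $A$, this equals $\sum_t\max_jA(j,x_t)$, the regret of [4].

Since $A_t(x,x)=0$, each lottery contributes a nonnegative amount to $\mathrm{br}(J)$. For disjoint $J$ and $J'$,
$$0\le\mathrm{br}(J)\le|J|/2,\qquad \mathrm{br}(J\cup J')\le\mathrm{br}(J)+\mathrm{br}(J').\tag{1}$$

**Remark 2.1.** The two obvious stronger benchmarks force linear regret. One that sees the realized pair gains at least $1/4$ per round in rock-paper-scissors. In particular, the variation bound of [1, Thm. 4.4] cannot cover the best response to the realized pair. One that may change in every round gains $T/4$ in expectation when a fair coin decides which of two arms wins.

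## 3 HarmonicDuel and Arbitrary Preferences

### 3.1 HarmonicDuel Algorithm

The algorithm computes a sequence of lotteries $z_1,z_2,\dots$. Each is a winner for the harmonically weighted past. Each is then replayed with probability inversely proportional to its age.

> **Algorithm 1: HarmonicDuel**
>
> Let $n=\lfloor(T/S)^{1/4}\rfloor$ and $h=1+\sum_{u=1}^n1/u$. Restart after every epoch of $n$ blocks, each of $n$ rounds. In block $m=1,\dots,n$:
>
> 1. Compute a von Neumann winner $z_m$ of $\sum_{i<m}\hat G_i/(m-i)$.
> 2. In each round $t$, draw $I_t\in\{0,\dots,m-1\}$. Each $i\ge1$ has probability $\frac1{h(m-i)}$, and $0$ has the remaining probability $\gamma_m$.
>    - If $I_t\ge1$, draw both arms independently from $z_{I_t}$ and set $\hat A_t=0$.
>    - If $I_t=0$, draw both arms independently and uniformly, and set $\hat A_t=\frac{K^2}{2\gamma_m}(o_t-\frac12)(e_{a_t}e_{b_t}^\top-e_{b_t}e_{a_t}^\top)$.
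> 3. Let $\hat G_m$ be the sum of $\hat A_t$ over the block.

### 3.2 Analysis: Best-Response Guarantee

**Theorem 3.1.** *For all $K\ge2$ and every adversary, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{BR}_T(S)]=O\!\left(\frac{T\ln K}{\ln(KT/S)}\right).$$

As in [16], the weighted future minus the weighted past is a discrete Hilbert transform. Its largest entry is $O(\ln K)$ on average, while the weights total about $\ln n$. Appendix A gives the proof.

## 4 CutDuel and Stable Winners

When the winner is stable, any evidence against the current lottery also separates it from that winner. CutDuel keeps a polytope $\Pi$ of possible winners and usually plays its centroid. Occasionally it runs an *audit*, in which a bandit algorithm challenges the centroid. If the challenger wins too often, the audit data define a cut of $\Pi$.

The challenger uses fixed share [22], and both sides use the implicit-exploration estimates analyzed by Neu [21]. An *epoch* is a stretch of rounds that ends with a cut or at time $T$.

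> **Algorithm 2: CutDuel**
>
> Let $\Lambda=\ln(3KT^3)$, $\gamma=\min\{1,(SK^2\Lambda^2/T)^{1/3}\}$, $\beta=\gamma/K$ and $M=\lceil3K\ln T\rceil$. Start with $\Pi=\Delta_K$ and uniform $q_1$. In round $t$:
>
> 1. Let $c_t$ be the centroid of $\Pi$, and draw $\xi_t\sim\mathrm{Ber}(\gamma)$.
> 2. Draw $b_t\sim c_t$. Independently, draw $a_t\sim c_t$ if $\xi_t=0$, and $a_t\sim q_t$ if $\xi_t=1$.
> 3. Set $\hat\ell_t(j)=\frac{\xi_t(1-o_t)\mathbf 1\{a_t=j\}}{q_t(j)+\beta}$ and $\hat d_t(j)=\frac{\xi_to_t\mathbf 1\{b_t=j\}}{c_t(j)+\beta}$.
> 4. Set $\tilde q(j)\propto q_t(j)e^{-\beta\hat\ell_t(j)}$ and $q_{t+1}(j)=(1-\frac1T)\tilde q(j)+\frac1{KT}$.
> 5. For an interval $J$, write $\hat D_J=\sum_{s\in J}\hat d_s$ and $N_J=\sum_{s\in J}\xi_s$. If some $J$ in the current epoch ends at $t$ and has $\langle c_t,\hat D_J\rangle>N_J/2+2\Lambda/\beta$, make one cut:
> $$\Pi\leftarrow\{\pi\in\Pi:\langle\pi,\hat D_J\rangle\le\langle c_t,\hat D_J\rangle\}.$$
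> 6. After every $M$-th cut, reset $\Pi$ to $\Delta_K$.

**Theorem 4.1.** *Let $K,T\ge2$. If the sequence is almost surely $S$-stable, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{BR}_T(S)]=O\big(S^{1/3}K^{2/3}T^{2/3}\ln^{2/3}(KT)\big).$$

Each cut removes a constant fraction of the volume, so there are only $\tilde O(SK)$ epochs. The estimate $\hat d_t$ is biased downward, which makes cuts safe even for winners far from the centroid. Its bias at the centroid is small. An advantage $\epsilon$ therefore produces a valid cut after $\tilde O(K/\epsilon^2)$ audits, without estimating all $K^2$ entries. Appendix B gives the proof.

**Remark 4.2.** The proof needs only that cuts through $c_t$ remove a constant fraction of the volume. The approximate centroids of Bertsimas and Vempala [24] achieve this with high probability in polynomial time, at the cost of a constant factor in $M$.

## 5 Lower Bounds

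Both lower bounds come from one random sequence, on which every lottery chosen from the past is exploitable on *every* set of future rounds. Define
$$\varepsilon(K,T)=\frac{\ln K}{\ln KT}\cdot\min\Big\{1,\frac{\ln^2K}{\ln T}\Big\}.$$

**Lemma 5.1.** *There are universal constants $c_0\in(0,1)$ and $C_0$ such that, for $T\ge2$ and $K\ge(C_0\ln T)^{36}$, some distribution over sequences $A_1,\dots,A_T$ has the following property. Let each $x_t\in\Delta_K$ be a function of $A_1,\dots,A_{t-1}$ and of randomness independent of the sequence. Then, with probability at least $1-T^{-2}$,*
$$\max_j\sum_{s\in B}A_s(j,x_t)\ge c_0\,\varepsilon(K,T)\,|B|\qquad\text{for all }t\text{ and all }B\subseteq\{t,\dots,T\}.$$

The construction writes time in base $b\approx K^{1/9}$, which gives $L=\Theta(\ln KT/\ln K)$ levels. Each block of time at each level has secret passwords, which take effect when the block begins. Let $m_\ell$ be the fraction of $B$ whose first digit differing from the creation time of the lottery is digit $\ell$. The learner controls $m$, so every $m$ must be defeated. Each matrix is a sum of three games.

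1. **Stamps.** Newer passwords at finer levels beat older ones. If some $m_\ell\ge3/4$, the next password at level $\ell$ has a constant advantage.
2. **Renewals.** An arm earns $1$ during a block whose password it holds. It keeps earning $1/2$ afterwards if it also holds the next password. Knowing that next password is worth $\frac12\min\{m_\ell,\sum_{\ell'>\ell}m_{\ell'}\}$ at level $\ell$. Averaged over levels, this is $\Omega(1/L)$ whenever no level dominates.
3. **Tests.** These force the learner to spread evenly over levels. They also force it to spread over many independent sets of passwords. A lottery then cannot be saved for rounds on which its guesses happen to be right.

The second and third games concern only one player's knowledge at a time, which keeps the gain at order $1/L$. The first covers the one case that they miss. Appendix C.1 gives the full proof.

**Theorem 5.2 (Arbitrary preferences).** *Let $N=\lfloor T/S\rfloor+1$ and $K\ge(C_0\ln N)^{36}$. For every learner, even one that sees $P_t$ after round $t$, some fixed sequence forces*
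$$\mathbb E[\mathrm{BR}_T(S)]\ge\tfrac34c_0\,\varepsilon(K,N)\,T.$$
*In particular, for all large $K$ and all $T/S\le K^{\ln K}$, the minimax regret is $\Theta(T\ln K/\ln(KT/S))$.*

**Remark 5.3.** Take $S=1$, $K$ large and $\epsilon\ge1/\ln K$. Average regret $\epsilon$ requires $T\ge K^{c/\epsilon-1}$ for a universal $c>0$, and $T=K^{O(1/\epsilon)}$ suffices.

Compare this with scalar utilities, where $A_t(a,b)=\frac12(u_t(a)-u_t(b))$. A learner that plays pairs $(a,a)$ has best-response regret equal to half its swap regret. With full information it needs only $(\ln K/\epsilon)^{O(1/\epsilon)}$ rounds [12, 13]. With duels it needs $\mathrm{poly}(K,1/\epsilon)$ rounds, by running [11] on estimates from uniform exploration. Thus neither reduction from external regret to swap regret extends to general preferences.

**Theorem 5.4 (Stable winners).** *There is a universal $C_1$ such that the following holds for $K\ge(C_1\ln T)^{37}$ and $T\ge SK^5$. For every dueling bandit learner, some fixed $S$-stable sequence forces*
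$$\mathbb E[\mathrm{BR}_T(S)]=\Omega\big(S^{1/3}K^{2/3}T^{2/3}/\ln^{27}T\big).$$

Here the winner is determined by $\tilde\Omega(K)$ constraints that appear one at a time. Each constraint is hidden among $\tilde\Omega(K)$ guard arms. The guards play the game of Lemma 5.1 among themselves, so every way of exploring them is costly. Appendix C.3 gives the proof.

## 6 Best-Response Regret with Transitive Users

Cycles often come from aggregating users who each have a ranking. Call $P$ a *mixture of rankings* if $P(a,b)$, for $a\ne b$, is the probability that a random total order puts $a$ above $b$.

**Theorem 6.1.** *For all large $K$, all $T/S\le K^{\ln K}$ and every learner, some fixed sequence of mixtures of rankings forces*
$$\mathbb E[\mathrm{BR}_T(S)]=\Omega\Big(T\big(\ln K/\ln(KT/S)\big)^3\Big).$$

For small constant $\epsilon$, such populations still require $K^{\Omega(\epsilon^{-1/3})}$ rounds. The proof in Appendix D rescales the matrices of Lemma 5.1 and applies McGarvey's construction [25].

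## 7 Discussions

Against switching arms, non-stationary dueling bandits have the same rates as ordinary bandits [1]. Against best responses, they are as hard as calibrating forecasts of the entire preference matrix, up to the constant in the exponent of $K^{\Theta(1/\epsilon)}$. A stable winner restores polynomial rates, but even a winner that never changes does not restore $\sqrt T$.

**Future Works.** For $T/S>K^{\ln K}$, the bounds of Theorems 3.1 and 5.2 no longer match. Our lower bounds need $K$ to be at least polylogarithmic in the horizon, with large constants, so the rate for fixed $K$ remains open. The right exponent of $1/\epsilon$ for mixtures of rankings lies between $1/3$ and $1$. Finally, both algorithms take $S$ as an input, and we have not studied adaptation to it.

---

# Supplementary Material

## A Proofs for Section 3

We use the following bound on the discrete Hilbert transform [20]. For $p\ge2$ and every finitely supported real sequence $(g_m)_{m\in\mathbb Z}$,
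$$\Big(\sum_i\Big|\sum_{m\ne i}\frac{g_m}{m-i}\Big|^p\Big)^{1/p}\le\pi\cot\Big(\frac{\pi}{2p}\Big)\|g\|_p\le2p\,\|g\|_p.\tag{2}$$

**Proof of Theorem 3.1.** If $n<K^8$, then $T/S\le K^{32}$ and the claim follows from (1). Assume $n\ge K^8$, so that $h\ge\frac18\ln(KT/S)$. Fix a complete epoch $J$, and let $G_m$ be the sum of $A_t$ over its $m$-th block. By (1),
$$\mathrm{br}(J)\le\tfrac12|\{t\in J:I_t=0\}|+\sum_{i=1}^n\max_j\sum_{t\in J:\,I_t=i}A_t(j,z_i).$$

*Exploration.* We have $\gamma_m\ge1/h$ and $\sum_m\gamma_m=2n/h$, so the first term has mean $n^2/h$. Each entry of $\hat A_t$ is conditionally unbiased for the entry of $A_t$, with second moment at most $K^2h$. Bounding the largest entry by the Frobenius norm gives
$$\mathbb E\|\hat G_m-G_m\|_\infty\le K^2\sqrt{nh}.$$

*Random replay.* For fixed $i$ and $j$, the difference
$$\sum_{t:\,I_t=i}A_t(j,z_i)-\frac1h\sum_{m>i}\frac{G_m(j,z_i)}{m-i}$$
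is a sum of martingale differences with total variance at most $n$. Its maximum over $j$ therefore has mean at most $\sqrt{Kn}$.

*Future against past.* Put $H_i=\sum_{m\ne i}G_m/(m-i)$. By the choice of $z_i$, we have $\sum_{m<i}\hat G_m(j,z_i)/(i-m)\le0$. Hence
$$\sum_{m>i}\frac{G_m(j,z_i)}{m-i}=H_i(j,z_i)+\sum_{m<i}\frac{G_m(j,z_i)}{i-m}\le\|H_i\|_\infty+\sum_{m<i}\frac{\|\hat G_m-G_m\|_\infty}{i-m}.$$
Apply (2) to each of the $K^2$ entries, with $p=4\ln K$ and $\|G_m\|_\infty\le n/2$. Hölder's inequality gives
$$\sum_{i=1}^n\|H_i\|_\infty\le n^{1-1/p}\big(K^2p^pn^{p+1}\big)^{1/p}=pK^{2/p}n^2\le7n^2\ln K.$$

Combining these estimates and using $K^2\le n^{1/4}$,
$$\frac{\mathbb E[\mathrm{br}(J)]}{n^2}\le\frac{1+7\ln K}{h}+\sqrt{\frac Kn}+K^2\sqrt{\frac hn}=O\Big(\frac{\ln K}h\Big).$$
For any partition into $S$ intervals, at most $S$ epochs are split or incomplete. They cost at most $Sn^2/2\le\sqrt{ST}=O(T/h)$. Summing over the complete epochs with (1) finishes the proof. ∎

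## B Proofs for Section 4

**Proof of Theorem 4.1.** If $\gamma=1$, the claim follows from (1). Assume $\gamma<1$.

*Step 1: Concentration.* With probability at least $1-1/T$, for all arms $j$ and all intervals $J$,
$$\sum_{t\in J}\hat\ell_t(j)\le\sum_{t\in J}\xi_t\big(\tfrac12-A_t(j,c_t)\big)+\Lambda/\beta,\tag{3}$$
$$\sum_{t\in J}\hat d_t(j)\le\sum_{t\in J}\xi_t\big(\tfrac12+A_t(q_t,j)\big)+\Lambda/\beta,\tag{4}$$
$$\sum_{t\in J}(\gamma-\xi_t)A_t(j,c_t)\le\beta\gamma|J|+\Lambda/\beta.\tag{5}$$

Indeed, $z/(1+z)\le\ln(1+z)$ gives
$$e^{\beta\hat d_t(j)}\le1+\beta\xi_to_t\mathbf 1\{b_t=j\}/c_t(j).$$
Given the past, $A_t$ and $\xi_t$, the right side has mean at most $\exp(\beta\xi_t(\frac12+A_t(q_t,j)))$. Markov's inequality for the resulting supermartingale shows that (4) fails with probability at most $e^{-\Lambda}$. The same argument proves (3).

The summands $X_t$ in (5) have conditional mean zero and conditional variance at most $\gamma$, and $|X_t|\le1$. So $e^{\beta X_t}$ has conditional mean at most $e^{\beta^2\gamma}$, and (5) also fails with probability at most $e^{-\Lambda}$. A union bound over $3KT^2$ events proves the claim.

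We work on this event. Summing (3) and (4) over $j$, and using $\beta K=\gamma\le1$,
$$\beta\sum_{t\in J}\|\hat\ell_t\|_1\le\gamma N_J+\Lambda/\beta,\qquad\beta\sum_{t\in J}\|\hat d_t\|_1\le\gamma N_J+\Lambda/\beta.\tag{6}$$

*Step 2: There are at most $SM$ epochs.* Consider a cycle of $M$ cuts that starts from $\Pi=\Delta_K$. Suppose that its rounds share a winner $\pi^*$. Every $\pi$ in the set
$$U=(1-\tfrac1T)\pi^*+\tfrac1T\Delta_K$$
satisfies $A_t(q_t,\pi)\le\frac1{2T}$. By (4), $\langle\pi,\hat D_J\rangle\le N_J/2+2\Lambda/\beta$ for every interval $J$ in the cycle. Thus each cut keeps $U$ and uses a functional that is not constant on $\Delta_K$.

By Grünbaum's theorem [23], a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. After $M$ cuts, the relative volume of $\Pi$ is at most $(1-1/e)^M<T^{-K}$. But $U$ has relative volume $T^{-(K-1)}$, a contradiction.

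Every completed cycle therefore meets two of the $S$ stable intervals. So at most $S-1$ cycles are completed.

*Step 3: Regret on an interval $J$ inside an epoch.* Let $c$ be the centroid used in this epoch. No cut was triggered before the last round of $J$, and $\langle c,\hat d_t\rangle\le1$. Hence
$$\langle c,\hat D_J\rangle\le N_J/2+3\Lambda/\beta.$$
Since $\xi_to_t=\langle c,\hat d_t\rangle+\beta\|\hat d_t\|_1$, inequality (6) gives
$$\sum_{t\in J}\xi_t(o_t-\tfrac12)\le\gamma N_J+4\Lambda/\beta.\tag{7}$$

For the challenger, $q_t(j)\hat\ell_t(j)\le1$ and $e^{-z}\le1-z+z^2/2$ imply
$$\ln\frac{q_{t+1}(j)}{q_t(j)}\ge\ln\big(1-\tfrac1T\big)-\beta\hat\ell_t(j)+\beta\langle q_t,\hat\ell_t\rangle-\tfrac{\beta^2}2\|\hat\ell_t\|_1.$$
Sum this over $J$. Use $q_t(j)\ge1/(KT)$, the bound $\ln(KT)+2\le\Lambda$, and the identity $\xi_t(1-o_t)=\langle q_t,\hat\ell_t\rangle+\beta\|\hat\ell_t\|_1$. The result is
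$$\sum_{t\in J}\xi_t(1-o_t)\le\sum_{t\in J}\hat\ell_t(j)+\frac\Lambda\beta+\frac{3\beta}2\sum_{t\in J}\|\hat\ell_t\|_1.$$
Together with (3), (6) and (7), this gives, for every $j$,
$$\sum_{t\in J}\xi_tA_t(j,c)\le3\gamma N_J+8\Lambda/\beta.$$

Now $\gamma(1-\xi_t)=(\gamma-\xi_t)+(1-\gamma)\xi_t$, so (5) yields
$$\sum_{t\in J}(1-\xi_t)A_t(j,c)\le\beta|J|+3N_J+9K\Lambda/\gamma^2.$$
Each audit round costs at most $1/2$. Therefore $\mathrm{br}(J)\le\beta|J|+4N_J+9K\Lambda/\gamma^2$.

*Step 4: Summation.* Refining any partition into $S$ intervals by the epochs gives at most $S(M+1)$ intervals. By (1),
$$\mathbb E[\mathrm{BR}_T(S)]\le5\gamma T+9S(M+1)K\Lambda/\gamma^2+1.$$
Since $M=O(K\Lambda)$, the choice of $\gamma$ proves the theorem. ∎

## C Proofs for Section 5

It suffices to build instances with at most $K$ arms, since extra arms can be copies of an existing arm. A learner on the padded instance induces a learner on the original one, whose regret is no larger by (1). The inequality in Lemma 5.1 is also unaffected by copying.

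### C.1 Proof of Lemma 5.1

We first construct a small family of tests.

**Lemma C.1.** *For $R\ge2$ and $w\ge1$, there is a set $\mathcal X\subseteq\{\pm1\}^R$ of size at most $2^{w+3}R^3$ with the following property. For every $Q\subseteq[R]$ with $|Q|\le w$, the convex hull of $\mathcal X$ contains a vector within $1/R$ of $\mathbf 1_Q$ in every coordinate.*

*Proof.* Draw $2^{w+3}R^3$ independent uniform sign vectors, and fix $Q$. By the Chernoff bound, at least $4R^3$ of them equal $+1$ throughout $Q$, except with probability $e^{-R^3}$. Average these vectors. By Hoeffding's inequality, each coordinate outside $Q$ exceeds $1/R$ in absolute value with probability at most $2e^{-2R}$. The total failure probability is at most $2^R(e^{-R^3}+2Re^{-2R})<1$. ∎

**Parameters.** Put
$$b=\lfloor K^{1/9}\rfloor,\qquad L=\lfloor\log_bT\rfloor+1,\qquad R=10^5L^2,$$
$$w=\lfloor\log_2b\rfloor,\qquad\kappa=\lceil L/w\rceil,\qquad\lambda=\frac1{100\kappa}.$$
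Then $b^L>T$. Since $L\le3\ln T$, a large enough $C_0$ ensures $b\ge9R^2$. Also $L=O(\ln KT/\ln K)$ and $\kappa=O(1+\ln T/\ln^2K)$. It therefore suffices to prove the lemma with $\lambda/(256L)$ in place of $c_0\varepsilon(K,T)$.

**Passwords.** Write each $s\in\{0,\dots,T\}$ in base $b$ as $s_1\cdots s_L$, with the most significant digit first. A *node* is a digit string of length between $1$ and $L$. Its *start* is the number obtained by padding it on the right with zeros. For every node $v$ and every *share* $r\in[R]$, draw an independent uniform password $Z_r(v)\in[b]$.

A *token* is a triple $(\ell,k,p)$. It is *valid* at time $s$ for share $r$ if
$$k\le s_\ell\quad\text{and}\quad p=Z_r(s_1\cdots s_{\ell-1}k).$$

**Tests.** Take $\mathcal X$ from Lemma C.1. Let $\mathcal F$ consist of the zero function on $[L]\times[R]$ and, for each $\chi\in\mathcal X$, the two functions
$$(\ell,r)\mapsto\tfrac12\Big(\chi_\ell-\tfrac1L\sum_{i\le L}\chi_i\Big),\qquad(\ell,r)\mapsto\tfrac12\Big(\chi_r-\tfrac1R\sum_{i\le R}\chi_i\Big).$$
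Every $f\in\mathcal F$ satisfies $|f|\le1$ and has mean zero under the uniform distribution.

**Arms.** An arm $i$ consists of:

- a share $r_i\in[R]$ and a level $\ell_i\in[L]$;
- two *renewal tokens* $(\ell_i,k_i,p_i)$ and $(\ell_i,k_i+1,p_i')$, with $0\le k_i<b$ and $p_i,p_i'\in[b]$;
- a *stamp token* in $[L]\times\{0,\dots,b-1\}\times[b]$;
- a test $f_i\in\mathcal F$.

There are at most $RL^2b^5\cdot2^{w+5}R^3\le R^5b^6\le K$ arms. The validity of an arm's tokens always refers to its own share.

Let $u_s(i)=1$ if the first renewal token is valid and $k_i=s_{\ell_i}$. Let $u_s(i)=\frac12$ if the second renewal token is valid. These cases are disjoint, and otherwise $u_s(i)=0$. Let $\mathrm{rk}_s(i)=\ell b+k$ if the stamp $(\ell,k,p)$ is valid, and $\mathrm{rk}_s(i)=0$ otherwise. Define
$$8A_s(j,i)=\lambda\big[u_s(j)-u_s(i)\big]+\lambda\,\mathrm{sgn}\big(\mathrm{rk}_s(j)-\mathrm{rk}_s(i)\big)+f_j(\ell_i,r_i)-f_i(\ell_j,r_j).\tag{8}$$
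This matrix is skew-symmetric with entries in $[-\frac12,\frac12]$. It depends only on the passwords of nodes whose start is at most $s$.

Fix $t\in\{0,\dots,T-1\}$ and put $x=x_{t+1}$. Call a node *old* if its start is at most $t$, and *new* otherwise. For $s>t$, let $\mathrm{lev}(s)$ be the first position at which $s$ and $t$ differ. Then
$$s_1\cdots s_{\ell-1}k\text{ is old}\iff\ell\le\mathrm{lev}(s)\text{ and }k\le t_\ell.\tag{9}$$

**Step 1: What the tests detect.** Let
$$D=\max_{f\in\mathcal F}\mathbb E_{i\sim x}f(\ell_i,r_i)\ge0.$$
By Lemma C.1, the mass that $x$ puts on any set of at most $w$ shares exceeds the uniform mass of that set by at most $2D+2/R$. The same holds for sets of at most $w$ levels.

Any set of levels splits into $\kappa$ such sets. Hence the total variation distance $\eta$ between the level marginal of $x$ and the uniform distribution satisfies
$$\eta\le2\kappa(D+1/R).\tag{10}$$
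Likewise, any set of at most $16L$ shares has mass at most $16L/R+32\kappa(D+1/R)$.

**Step 2: Luck.** Call an arm *lucky at $s$* if one of its three tokens is valid at $s$ through a new node. Condition on the old passwords and the independent randomness, which fixes $x$. Each arm is then lucky at $s$ with probability at most $3/b$.

Let $\zeta_r$ be the fraction of the mass of $x$ in share $r$ that is lucky at $s$, with $\zeta_r=0$ for shares of zero mass. The variables $\zeta_r$ are independent, and $\Pr(\zeta_r>b^{-1/4})\le3b^{-3/4}$. The probability that this happens for at least $16L$ shares is at most
$$(3Rb^{-3/4})^{16L}\le b^{-4L}\le T^{-4}.$$

Take a union bound over all pairs $t<s$. With probability at least $1-T^{-2}$, for every such pair the lucky mass of $x_{t+1}$ at $s$ is at most
$$\omega:=16L/R+32\kappa(D+1/R)+b^{-1/4}.$$
The rest of the proof is deterministic on this event. From (10), $\kappa\le L$ and $b^{-1/4}\le(3R)^{-1/2}$, we get
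$$\eta+3\omega\le98\kappa D+\frac{146L}R+\frac3{\sqrt{3R}}\le98\kappa D+\frac1{32L}.\tag{11}$$

**Step 3: The response.** Fix a nonempty $B\subseteq\{t+1,\dots,T\}$. Let $m_\ell$ be the fraction of $s\in B$ with $\mathrm{lev}(s)=\ell$. Put $M_\ell=\sum_{\ell'>\ell}m_{\ell'}$ and $m^*=\max_\ell m_\ell$. For share $r$, call $Z_r(t_1\cdots t_{\ell-1}k)$ the *genuine* password for $(\ell,k)$.

Define a lottery $y$ as follows. Its share and its level $\ell$ are independent and uniform. Its renewal tokens are $(\ell,t_\ell)$ and $(\ell,t_\ell+1)$, with their genuine passwords. If $t_\ell=b-1$, then $m_\ell=0$ and the second password is arbitrary. Its test attains $D$, and its stamp is specified in Step 5.

Every test has mean zero under $y$. So the last two terms of (8) contribute exactly $D$ to $8A_s(y,x)$.

**Step 4: Renewals.** At level $\ell$, the response earns $u_s=1$ when $\mathrm{lev}(s)>\ell$, and $u_s=\frac12$ when $\mathrm{lev}(s)=\ell$. Its average over $B$ is at least $\frac1L\sum_\ell(M_\ell+m_\ell/2)$.

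Now take an arm $i$ of level $\ell$ that is not lucky at $s$. By (9):

- $u_s(i)=1$ requires $k_i=t_\ell$ and $\mathrm{lev}(s)>\ell$;
- $u_s(i)=\frac12$ requires $k_i<t_\ell$ and $\mathrm{lev}(s)\ge\ell$.

Only one of the two conditions on $k_i$ can hold. So the rounds on which $i$ is not lucky contribute at most
$$v_\ell=\max\{M_\ell,(M_\ell+m_\ell)/2\}\le1$$
to its average. The average of $u_s$ under $x$ is therefore at most $\frac1L\sum_\ell v_\ell+\eta+\omega$.

We have
$$M_\ell+\tfrac12m_\ell-v_\ell=\tfrac12\min\{m_\ell,M_\ell\}\ge\tfrac12m_\ell M_\ell,$$
and $\sum_\ell m_\ell M_\ell=\frac12(1-\sum_\ell m_\ell^2)\ge\frac12(1-m^*)$. Hence the average of $u_s(j)-u_s(i)$, over $s\in B$, $j\sim y$ and $i\sim x$, is at least
$$\frac{1-m^*}{4L}-\eta-\omega.\tag{12}$$

**Step 5: Stamps.** Let $\rho_s(\ell,k)=\ell b+k$ if $\ell\le\mathrm{lev}(s)$ and $k\le t_\ell$, and let $\rho_s(\ell,k)=0$ otherwise. Consider an arm whose stamp has level $\ell$ and index $k$. By (9), its rank is at most $\rho_s(\ell,k)$ if it is not lucky. Its rank is at least $\rho_s(\ell,k)$ if its stamp has the genuine password.

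*Case $m^*<3/4$.* Let $y$ draw the level and index of its stamp from their distribution under $x$, and use the genuine password. The values of $\rho_s$ for $j\sim y$ and $i\sim x$ are then independent and identically distributed. So the sign of their difference has mean zero, and the sign in (8) has mean at least $-2\omega$.

*Case $m^*=m_\ell\ge3/4$.* Let $y$ use the stamp $(\ell,t_\ell+1)$ with its genuine password. When $\mathrm{lev}(s)=\ell$, this stamp is valid and its rank exceeds every value of $\rho_s$. The sign in (8) therefore has average at least
$$m^*-(1-m^*)-2\omega\ge\tfrac12-2\omega.$$

**Conclusion.** In both cases, the stamp bound and (12) add up to at least $\frac1{16L}-\eta-3\omega$. By (8) and (11),
$$\frac8{|B|}\sum_{s\in B}A_s(y,x)\ge\lambda\Big(\frac1{32L}-98\kappa D\Big)+D\ge\frac\lambda{32L}.$$
Some arm in the support of $y$ does at least as well as $y$. ∎

### C.2 Proof of Theorem 5.2

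Split $[T]$ into $S$ intervals of length at most $N$. On each interval, use a prefix of an independent sequence from Lemma 5.1 with horizon $N$. The learner's coins and the coins that generate duel outcomes are independent of these sequences, so the lemma applies.

For each lottery played in an interval $J$, take $t$ to be its first use in $J$ and $B$ to be the set of all its uses in $J$. Summing over lotteries gives $\mathrm{br}(J)\ge c_0\varepsilon(K,N)|J|$ with probability at least $3/4$. Sum over the intervals, and fix a sequence on which the expected regret is at least its average.

If $K$ is large and $T/S\le K^{\ln K}$, then $K\ge(C_0\ln N)^{36}$ and $\varepsilon(K,N)=\Omega(\ln K/\ln(KT/S))$. Theorem 3.1 gives the matching upper bound. ∎

### C.3 Proof of Theorem 5.4

We construct a random $1$-stable sequence of length $N$, for any $K^5\le N\le T$, such that
$$\mathbb E[\mathrm{br}([N])]=\Omega\big((KN)^{2/3}/\ln^{27}T\big).$$
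Concatenating $S$ independent sequences of nearly equal length then proves the theorem.

**Construction.** Draw an *inner* sequence from Lemma 5.1, with horizon $N$ and $K_0=\lceil(C_0\ln N)^{36}\rceil$ arms. Its margin is $\epsilon_0=c_0\varepsilon(K_0,N)=\Omega(\ln^{-2}N)$. Put
$$\Gamma=\lceil3\log_2N\rceil+1,\qquad d=\Big\lfloor\frac K{8\Gamma K_0}\Big\rfloor,\qquad\delta=\tfrac12(d^2/N)^{1/3}.$$
A large enough $C_1$ ensures $d\ge1$, and $N\ge d^5$ gives $\delta\le1/(2d)$. There are two kinds of arms, at most $K$ in total:

- *candidates* $(k,\sigma)\in[d]\times\{\pm1\}$;
- *guards* $(h,\tau,a)$, with a sign $\tau\in\{\pm1\}$, an inner arm $a\in[K_0]$ and a label $h$.

The labels consist of a special label $0$ and $\Gamma$ disjoint pools of $2d$ labels each. Candidates tie with each other. Two guards are compared by applying the inner matrix to their inner arms.

Split time into $d$ phases, each of length at least $N/(2d)$. For phase $k$, let $\mathcal H_k$ be the set of labels in pool $k\bmod\Gamma$ that have not been selected before. Then $|\mathcal H_k|\ge d$. Select $(h_k,\tau_k)$ uniformly from $\mathcal H_k\times\{\pm1\}$. During phase $k$, set
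$$4A_t\big((h,\tau,a),(k',\sigma)\big)=\begin{cases}\delta-\tau\sigma\mathbf 1\{k'=i\}&\text{if }(h,\tau)=(h_i,\tau_i)\text{ with }i\le k,\\-\delta-\tau\sigma\mathbf 1\{k'=k\}&\text{if }h\in\mathcal H_k\text{ and }(h,\tau)\ne(h_k,\tau_k),\\0&\text{otherwise.}\end{cases}\tag{13}$$

For a lottery $x$, let $D_k(x)=x(k,+1)-x(k,-1)$, and let $g(x)$ be its mass on guards. The lottery
$$\pi^*(k,\sigma)=\tfrac1{2d}+\tfrac12\sigma\tau_k\delta$$
has $D_k(\pi^*)=\tau_k\delta$ for every $k$. By (13), it is a von Neumann winner in every round.

Call a round $t$ of phase $k$ *wrong* if $\tau_kD_k(x_t)\le0$. Let $W$ be the number of wrong rounds, let $G=\sum_tg(x_t)$, and write $\mathrm{br}=\mathrm{br}([N])$.

**Step 1: Guards are costly.** Let $\bar x_t$ be the distribution of the inner arm under $x_t$, conditional on drawing a guard. Choose it arbitrarily if $g(x_t)=0$. A guard with label $0$ ties with every candidate. Its payoff against $x_t$ is therefore $g(x_t)$ times its inner payoff against $\bar x_t$.

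Apply Lemma 5.1 to the lotteries $\bar x_t$, at the first use of each distinct $x_t$. With probability at least $1-N^{-2}$,
$$\mathrm{br}\ge\epsilon_0G.\tag{14}$$

**Step 2: Wrong rounds are costly.** A lottery $x_t$ played in phase $k$ is independent of the later signs. If $k+\Gamma-1\le d$, the probability that $\tau_iD_i(x_t)>0$ for all $k<i<k+\Gamma$ is at most $N^{-3}$. So with probability at least $1-N^{-2}$, this happens for no $t$. Work on that event.

Consider a lottery $x$ first played in phase $k$. Let $i$ be the first phase, from $k$ onward, with $\tau_iD_i(x)\le0$. If there is none, then $x$ is never played in a wrong round. Otherwise $i<k+\Gamma$.

Respond to $x$ with the guard $(h_i,\tau_i,a)$, where $a\sim\bar x$. By skew-symmetry, this response has mean payoff zero against the guards in $x$. In phases $k,\dots,i-1$, its label is unselected and its pool is not in use, so it also ties with the candidates. From phase $i$ onward, its payoff is
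$$\tfrac14\big(\delta(1-g(x))-\tau_iD_i(x)\big)\ge\tfrac\delta4(1-g(x)).$$
Every wrong round in which $x$ is played lies in phase $i$ or later. Summing over lotteries,
$$\mathrm{br}\ge\tfrac\delta4(W-G).\tag{15}$$

Together, (14) and (15) give $\delta W+G\le6\,\mathrm{br}/\epsilon_0$. Since $\delta W+G\le2N$ always holds,
$$\mathbb E[\mathrm{br}]\ge\frac{\epsilon_0}6\big(\mathbb E[\delta W+G]-4/N\big).\tag{16}$$

**Step 3: Finding a sign takes many duels.** Fix a phase $k$. Condition on the inner sequence, the earlier selections and the earlier history. Let $W_k$ count the wrong rounds of this phase, and let $Y_k$ count its duels that involve a guard. Put $y=\lfloor d/(12\delta^2)\rfloor$. Since $d/\delta^2\ge4N^{3/5}\ge12$, we have $y\ge d/(24\delta^2)$.

Stop the transcript of the phase as soon as $y$ duels have involved a guard. Let $\mathbb Q_{h,\tau}$ be its law when $(h_k,\tau_k)=(h,\tau)$. Let $\mathbb Q_0$ be its law when every pair in $\mathcal H_k\times\{\pm1\}$ follows the second line of (13).

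These two environments differ only on duels between a candidate and a guard $(h,\tau,\cdot)$. On such a duel, the two win probabilities lie in $[\frac18,\frac78]$ and differ by $\delta/2$. Their KL divergence is at most $3\delta^2$. Each duel concerns at most one of the at least $2d$ pairs $(h,\tau)$. By the chain rule, the average of $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_{h,\tau})$ over these pairs is at most
$$\frac{3\delta^2y}{2d}\le\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

Let $E_\tau$ be the event that either $Y_k\ge y$, or $\tau D_k(x_t)\le0$ on at least half of the phase. The stopped transcript determines this event, and at least one of $E_{+1}$ and $E_{-1}$ always occurs. Thus $\mathbb Q_0(E_\tau)$ averages at least $1/2$, and $E_{\tau_k}$ has true probability at least $1/4$. Using $\delta N/d=d/(8\delta^2)$,
$$\mathbb E\big[\delta W_k+Y_k/2\big]\ge\frac14\min\Big\{\frac{\delta N}{4d},\frac y2\Big\}\ge\frac d{192\delta^2}.$$

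The duel in round $t$ involves a guard with probability at most $2g(x_t)$, so $\sum_k\mathbb E[Y_k]\le2\mathbb E[G]$. Summing over phases,
$$\mathbb E[\delta W+G]\ge\frac{d^2}{192\delta^2}=\frac{(dN)^{2/3}}{48}.$$
Substitute this into (16), and use $d=\Omega(K/\ln^{37}T)$ and $\epsilon_0=\Omega(\ln^{-2}T)$. ∎

## D Proofs for Section 6

**Proof of Theorem 6.1.** Let $\mathcal C$ be the set of matrices $P-\frac12$ that arise from mixtures of rankings. It is convex and closed under negation. For any score $\rho$ on the arms, it contains $\frac12\mathrm{sgn}(\rho(j)-\rho(i))$, by breaking ties uniformly at random.

So the stamp term of (8) lies in $2\mathcal C$. The renewal term does too, because $u_s$ is an average of two $\{0,1\}$-valued scores.

Each test depends only on the level or only on the share. The test part of (8) is therefore a sum of $L+R$ matrices of the form
$$\alpha(j)\theta(i)-\alpha(i)\theta(j),$$
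where $\theta$ is the indicator of one level or one share, and $|\alpha|\le1$. By linearity in $\alpha$, it suffices to consider $\alpha$ with values $\pm1$. The pair $(\alpha,\theta)$ then divides the arms into four classes. The matrix vanishes within each class. Between any two classes it is constant, with absolute value at most $2$.

For classes $X$ and $Y$, average the two weak orders $X\succ Y\succ\text{rest}$ and $\text{rest}\succ X\succ Y$, as in [25]. The result is $\frac12$ on $X\times Y$, $-\frac12$ on $Y\times X$, and zero elsewhere. There are six pairs of classes, so each of the $L+R$ matrices lies in $24\,\mathcal C$.

Thus $8A_s\in(4+24(L+R))\,\mathcal C$, and so $A_s/(7R)\in\mathcal C$. Copying arms preserves this property. Lemma 5.1 allows the learner to see the past matrices in full, so it also covers a learner that faces the rescaled sequence. The proof of Theorem 5.2 then applies with the margin divided by $7R=O\big((\ln(KT/S)/\ln K)^2\big)$. ∎
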